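\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\lip}{LiPr}
\DeclareMathOperator{\wet}{WeTu}
\DeclareMathOperator{\esr}{ESR}
\DeclareMathOperator{\stl}{StLo}
\DeclareMathOperator{\ce}{CE}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Trading Volume and the Liquidity Premium:\\ Sharp Bounds for Many Assets with Independent Returns}
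\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with constant relative risk aversion, a long horizon, and a cap on leverage trades any number of assets with small proportional costs. Returns follow a L\'evy process with bounded jumps. We split the liquidity premium into the frictionless loss from holding the investor's average portfolio and a remainder. The remainder lies between one half and one times spread times turnover, and both constants are sharp. The error, relative to the premium, is of the order of the cube root of spread times leverage, plus the size of the jumps in relative wealth. It is uniform in the number of assets and in all other market parameters. Averages are taken under the myopic probability, which is the physical one for logarithmic utility. For a mean-variance investor who tracks an arbitrary martingale over $T$ periods, we also find the sharp upper constant, which grows like $\frac12\log T$.
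\end{abstract}

\section{Introduction}

A bid-ask spread hurts an investor twice. She pays for the trades that she makes, and she holds the wrong portfolio because of the trades that she forgoes \citep{constantinides.86}. The first loss can be read from trading records. The second cannot, and computing it requires the solution of a control problem with one state variable per asset.

With one stock that follows geometric Brownian motion, \citet*{ggms} find that the first loss determines the second. For a small spread $\ve$, the fall in the equivalent safe rate, which we call the liquidity premium,\footnote{They reserve this term for the equivalent fall in the stock's expected return, which satisfies the same relation with share turnover. With many assets, it is more convenient to measure the premium on the whole portfolio.} is tied to wealth turnover by
\begin{equation}\label{eq:rule}
\lip\approx\tfrac34\,\ve\wet .
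\end{equation}
They then apply this rule to the spreads and turnover of the US stock market. Such an application goes well beyond the model. Portfolios contain hundreds of correlated assets, and prices jump. Moreover, the expansion behind \eqref{eq:rule} needs a spread that is small compared to the portfolio weight, as otherwise the approximate no-trade region is wider than the position itself. In a diversified portfolio, spreads and weights are of similar size.

This paper asks how much trading volume reveals about the liquidity premium when returns are independent over time, but little else is known about them. Our main result is that
\begin{equation}\label{eq:law}
\tfrac12\sum_i\ve_i\wet_i\ \le\ \lip-\stl\ \le\ \sum_i\ve_i\wet_i ,
\end{equation}
up to a fraction of $\lip$ that is small when spreads and jumps are small and leverage is bounded. The \emph{static loss} $\stl$ is what a frictionless investor would lose by holding the average portfolio of the investor with costs. The error does not depend on the number of assets, on their expected returns and covariances, or on the size of the individual weights. Thus, the portfolio's fluctuations around its average cost no more than the trades that contain them. Unless utility is logarithmic, the averages in \eqref{eq:law} are taken under the myopic probability of \citet{guasoni.robertson.12}.

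Second, neither constant in \eqref{eq:law} can be improved. The lower one is approached with a single stock that moves by jumps, and the upper one with many redundant assets. The constant $3/4$ is the midpoint of the possible range.

Third, in a fixed market with positive Merton weights and no redundant assets, both the static loss and the error due to jumps disappear as spreads vanish. The ratio of the premium to spread times turnover then has all its limit points in $[1/2,1]$. If some price has infinite variation, turnover can be measured under the physical probability, whatever the risk aversion.

Finally, we quantify the role of independence in a mean-variance model. If the frictionless position is an arbitrary martingale, volume still bounds the premium, for every spread and any number of assets. The best constant is explicit, and grows logarithmically with the number of trading dates.

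The proof of \eqref{eq:law} never solves the control problem. It builds on the observation of \citet{ggms} that welfare and volume accrue in \emph{business time}. An investor can speed up the market's clock by adding simulated returns to the real ones, run the optimal policy in this faster market, and hold its average over all simulations. The average is self-financing. It trades more than the optimal policy, and it fluctuates less. Since it cannot be better, the fluctuations are bounded by the costs.

Earlier work obtains the split between the two losses from a scaling limit in a fixed model. \citet{rogers.04} explains the order $\ve^{2/3}$ by their balance, and \citet{kallsen.mk.17} derive formally that costs make up two thirds of the premium for general It\^o dynamics. \citet*{pst.15} establish the expansion for several assets in Markov diffusion models, and \citet*{crt.17} give asymptotic lower bounds for related tracking problems. The scaling changes with binding constraints \citep{liu.mk.13} and with jumps \citep{rosenbaum.tankov.14}. At a fixed spread, the long-run problem with several assets is studied by \citet*{akian.al.01}, \citet{jelito.stettner.26}, and \citet*{jeon.al.26}, with results on existence, regularity, and turnpikes. We are not aware of an earlier upper bound on the premium in terms of volume that is uniform over markets.

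Several of our tools are known. The fixed-point construction of the value function follows \citet{jelito.stettner.26} and \citet{jeon.al.26}. Comparing markets by adding martingale noise goes back at least to \citet{merton.73}. The variance reduction from averaging is the Poincar\'e inequality on the Wiener and Poisson spaces \citep{houdre.pa.95}; compare also \citet*{dembo.al.01}.

Section 2 describes the model and states the main result. Section 3 discusses its implications and treats martingale targets. Section 4 explains the argument informally, and Section 5 concludes. Proofs are in the appendix.

\section{Model and Main Result}

The market has a safe asset, labeled $0$, and $d$ risky assets. Their mid prices follow $dS^i_t=S^i_{t-}dX^i_t$. Here $X^0_t=rt$, and $(X^1,\dots,X^d)$ is a L\'evy process on its canonical filtered space, with jumps in a compact subset of $(-1,\infty)^d$. Correlated geometric Brownian motions are a special case. Asset $i\ge1$ has relative spread $\ve_i\in(0,\ve]$, so that each dollar bought or sold costs $\ve_i/2$. The self-financing trades form the cone
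\[
\cK=\Big\{n\in\mathbb R^{d+1}:\ \sum_{i=0}^d n^i+\sum_{i=1}^d\frac{\ve_i}2|n^i|\le0\Big\}.
\]
A \emph{strategy} is a c\`adl\`ag adapted process $N$ of cumulative net purchases, with $N_{0-}=0$ and increments in $\cK$. Starting from $y$, the dollar positions are
\[
Y^i_t=y^i+\int_0^tY^i_{v-}dX^i_v+N^i_t .
\]
Wealth is $W_t=\sum_iY^i_t$, and the portfolio weights are $\pi_t=Y_t/W_t$. Given a leverage cap $\Lambda\ge1$, a strategy is \emph{admissible} if $y$ and all $Y_t$ lie in
\[
\cC=\Big\{y\in\mathbb R^{d+1}:\ \sum_{i=0}^d|y^i|\le\Lambda\sum_{i=0}^d y^i\Big\}.
\]
For $\Lambda=1$, portfolios are long-only. Larger values allow borrowing and short sales.

The investor has relative risk aversion $\gamma>0$. Her utility is $u(x)=(x^{1-\gamma}-1)/(1-\gamma)$, or $u=\log$ if $\gamma=1$, and her certainty equivalent is $\ce[\xi]=u^{-1}(E[u(\xi)])$. Let $F(\pi)=\log\ce[\cE(\pi\cdot X)_1]$ be the frictionless equivalent safe rate of constant weights $\pi$. It is defined whenever $\sum_i\pi^i=1$ and $1+\pi\cdot x>0$ for all $x$ in the support of the jumps. We make two standing assumptions.
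\begin{enumerate}
\item[(A1)] $F$ attains its unconstrained maximum at a \emph{Merton portfolio} $\pi_*\in\cC$.
\item[(A2)] After a price jump, any position in $\cC$ satisfies the leverage cap with $2\Lambda$ in place of $\Lambda$.
\end{enumerate}
The second one is automatic if $\Lambda=1$ or if prices are continuous. The Merton wealth is $V=\cE(\pi_*\cdot X)$. The \emph{myopic probability} $\hat\PP$ has density $V_T^{1-\gamma}/E[V_T^{1-\gamma}]$ on $\cF_T$ with respect to the physical probability $\PP$. The two coincide if $\gamma=1$.

We use the long-run objective of \citet{dumas.luciano.91}. Because a growth rate alone does not determine a policy, we select policies by the martingale optimality principle.

\begin{definition}\label{def:opt}
Let $\Phi$ be the set of concave, positively homogeneous functions $f:\cC\to[0,\infty)$ that equal one at one dollar of cash, and satisfy $f(y')\le f(y)$ whenever $y'-y\in\cK$. We call $f\in\Phi$ a \emph{value function} if, for some constant $\esr$,
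\[
\sup\ce[f(Y_T)]=e^{T\esr}f(y)\qquad\text{for all }y\in\cC\text{ and }T\ge0,
\]
where the supremum is over admissible strategies. A strategy that starts from $y\neq0$ is \emph{optimal} if it attains this supremum for every $T$.
\end{definition}

If $\Lambda\ve\le1/4$, a value function and optimal strategies exist, and $\esr$ is the maximal equivalent safe rate (Proposition \ref{prop:exist}). The average portfolio and the wealth turnover of an optimal strategy are
\[
\bar\pi=\lim\frac1H\hat E\Big[\int_0^H\pi_tdt\Big],\qquad
\wet_i=\lim\frac1H\hat E\Big[\int_0^H\frac{d\|N^i\|_t}{W_t}\Big].
\]
Here $\|N^i\|$ denotes total variation, and $H\to\infty$ along any sequence for which the limits exist. The liquidity premium and the static loss are
\[
\lip=F(\pi_*)-\esr,\qquad \stl=F(\pi_*)-F(\bar\pi).
\]
Finally, let $\kappa\ge0$ bound the effect of price jumps on wealth, relative to the Merton wealth:
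\[
\Big|\frac{1+\pi_{t-}\cdot\Delta X_t}{1+\pi_*\cdot\Delta X_t}-1\Big|\le\kappa\qquad\text{a.s.\ for all }t.
\]
For continuous prices, $\kappa=0$. For long-only portfolios and price jumps of at most a fraction $j$, one can take $\kappa=2j/(1-j)$.

\begin{theorem}\label{th:main}
For each $\gamma>0$ there is a constant $K$, depending on $\gamma$ only, such that the following statements hold under (A1) and (A2).
\begin{enumerate}[i)]
\item \emph{(Uniform Bounds)}\\
If $\eta:=(\Lambda\ve)^{1/3}+\kappa\le1/K$, an optimal strategy has strictly positive wealth, and
\[
\frac12\sum_{i=1}^d\ve_i\wet_i-K\eta\lip\ \le\ \lip-\stl\ \le\ \sum_{i=1}^d\ve_i\wet_i+K\eta\lip .
\]

\item \emph{(Sharpness)}\\
For each $c\in\{1/2,1\}$, there is a sequence of long-only markets and optimal strategies with $\lip>0$, along which
\[
\eta\to0,\qquad\frac{\stl}{\lip}\to0,\qquad\frac{\lip}{\sum_i\ve_i\wet_i}\to c .
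\]

\item \emph{(Small Spreads)}\\
Fix $\Lambda$ and a market in which $\pi_*^0,\dots,\pi_*^d>0$ and the covariance matrix of risky returns is nonsingular. Let $\ve_i=h_i\ve$ for fixed $h_i\in(0,1]$. Then, for any choice of optimal strategies, $\stl=o(\lip)$ as $\ve\downarrow0$, and
\[
\frac12\le\liminf_{\ve\downarrow0}\frac{\lip}{\sum_i\ve_i\wet_i}\le\limsup_{\ve\downarrow0}\frac{\lip}{\sum_i\ve_i\wet_i}\le1 .
\]
If $\gamma=1$, or if some price has infinite variation, the same bounds hold with turnover averaged under the physical probability.
\end{enumerate}
\end{theorem}

The investor pays costs at the rate $C=\frac12\sum_i\ve_i\wet_i$. In these terms, part $i)$ says that the premium exceeds the static loss by at least $C$, and by at most $2C$, up to the stated error. We do not compute the constant $K$. What matters is that one constant serves all markets at once.

\section{Implications}

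\subsection{The Three-Quarters Rule}

Within the error of Theorem \ref{th:main}, the estimate $\frac34\sum_i\ve_i\wet_i$ misses $\lip-\stl$ by at most a third of its own value. This holds even when the no-trade region cannot be computed, and even when spreads are as large as the individual weights. By part $ii)$, no other multiple of spread times turnover has a smaller worst-case error, in units of this product.

The bounds are linear. Hence they can be summed over investors who differ in risk aversion and in the assets that they trade, with each investor's turnover averaged under her own myopic probability.

\subsection{The Average Portfolio}

An investor who shuns an illiquid asset hardly trades it, but she forgoes its return. The static loss accounts for this effect. For geometric Brownian motions with covariance matrix $\Sigma$, it is
\[
\stl=\frac\gamma2(\bar\pi-\pi_*)^\top\Sigma(\bar\pi-\pi_*),
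\]
in terms of the risky weights. Given average holdings, it involves no dynamic optimization.

The remainder $\lip-\stl=F(\bar\pi)-\esr$ also has a direct meaning. It is the fee that the investor would pay for a fund that rebalances continuously to her own average weights. Theorem \ref{th:main} prices this fund at between once and twice her current trading costs.

\subsection{Large Premia and Transaction Taxes}

The premia of \citet{constantinides.86} are much smaller than the return differences that \citet{amihud.mendelson.86} attribute to spreads. Later models enlarge them through changing investment opportunities and labor income \citep{jang.al.07,lynch.tan.11}. Theorem \ref{th:main} limits what can be achieved without such features. More assets, other correlations, or small jumps can raise the premium above spread times turnover only by shifting average holdings.

If spreads stem from a tax, then $C$ is its revenue and $\lip-C$ its excess burden, at given prices. The rule \eqref{eq:rule} puts the excess burden at half the revenue. In the markets of Theorem \ref{th:main}, the excess burden net of the static loss can be as large as the revenue, but no larger.

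\subsection{Dependent Shocks}

Some restriction on dependence is necessary. If the desired position oscillates quickly enough, the investor ignores its movements, and suffers a loss that volume does not record. We now show that, in a mean-variance model, it is enough for trading needs to be unpredictable.

Let the frictionless position $(\theta_t)_{t=0}^T$ be a square-integrable martingale in $\mathbb R^d$. Its volatility may be random, and its increments may be dependent and skewed. Starting from $\varphi_{-1}\in\mathbb R^d$, the investor chooses square-integrable adapted positions $\varphi_t$, and must reach $\varphi_T=\theta_T$. For a positive definite matrix $\Sigma$, she minimizes
\[
\mathrm{Loss}=\frac\gamma2\sum_{t=0}^{T-1}E\big[(\theta_t-\varphi_t)^\top\Sigma(\theta_t-\varphi_t)\big]+\mathrm{Cost},
\qquad
\mathrm{Cost}=\sum_{t=0}^T\sum_{i=1}^d\frac{\ve_i}2E|\varphi^i_t-\varphi^i_{t-1}| .
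\]

\begin{theorem}\label{th:mart}
For any number of assets and any spreads, the minimizer satisfies
\[
\mathrm{Cost}\le\mathrm{Loss}\le\Big(1+\sum_{m=1}^T\frac1m\Big)\,\mathrm{Cost}.
\]
For each $T\ge1$, the upper constant is the best possible, even with one asset.
\end{theorem}

This bound has no error term and no static term. With $2500$ trading dates, or about ten years of daily trading, the loss is less than $4.8$ times spread times volume.

\section{Heuristic Derivation}

\subsection{A Faster Clock}

Measure all prices in units of the Merton wealth. Under the myopic probability they are martingales, and the investor tries to keep her wealth constant. Let $q(\pi)$ be the variance rate of the portfolio $\pi$ in these units. To second order, the premium is the sum of the costs and the average of $\frac\gamma2q(\pi_t)$:
\[
\lip\approx C+\stl+D,\qquad\text{where}\quad \stl\approx\frac\gamma2q(\bar\pi),\quad D=\frac\gamma2\hat E\,q(\pi_t-\bar\pi).
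\]
The lower bound is just $D\ge0$. The upper bound is the claim that $D\le C$.

Multiply the real prices by $n-1$ independent simulated copies. The product is the original market, running $n$ times faster. A fictitious investor who trades optimally in it pays costs at the rate $nC$, and her weights have the same stationary law as before. Now let the real investor hold the conditional expectation of the fictitious positions, given the real prices. Simulated returns have mean zero, so their gains and losses average out. What remains is self-financing, and by convexity it costs at most $nC$.

The average weights are still $\bar\pi$. The fictitious weights depend symmetrically on $n$ independent sources of noise, so the real one explains at most a fraction $1/n$ of their variance. The new strategy therefore loses at most
\[
nC+\stl+D/n .
\]
By infinite divisibility, $n$ can be any real number above one. Since $n=1$ is optimal, the derivative at this point must be nonnegative. This is the inequality $D\le C$.

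Over a long horizon, the wealths of the fictitious investors drift apart, and the second-order approximation fails. The proof therefore uses windows on which the total loss $s$ is small, and values the final portfolio with $f$. The approximation has a relative error of order $\sqrt s+\kappa$. The ends of the window contribute $\Lambda\ve/s$, because any portfolio can be exchanged for any other at a cost of order $\Lambda\ve$. Neither error involves the dimension, and $s=(\Lambda\ve)^{2/3}$ balances them.

\subsection{The Extreme Markets}

By the envelope theorem, $C/\lip$ is the elasticity of the premium with respect to the spread. A premium of order $\ve^{2/3}$ gives \eqref{eq:rule}. With a single stock that moves by occasional jumps, the investor rebalances after each of them. The premium is then of order $\ve$, and $\lip\approx C$.

The other extreme requires a premium of order $\ve^{1/2}$. Suppose that each shock displaces one of many risk factors, and that each combination of long and short factor exposures is available as an asset. Then one trade of fixed size corrects a whole batch of shocks. Waiting a time $\tau$ between trades leads to costs of order $\ve/\tau$ and to risk of order $\tau$. The two are equal at the optimum.

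\section{Conclusion}

With independent returns and bounded leverage, trading volume determines the liquidity premium, net of the static loss, within a factor of two. This factor is sharp, and the error for small spreads and jumps is uniform in the number of assets. For mean-variance tracking of a martingale, the sharp factor is logarithmic in the number of dates.

The markets that attain the upper bound have jumps and a growing number of assets. We do not know whether the upper constant can be lowered to $3/4$ for continuous prices, or for a single stock. Theorem \ref{th:main} does not cover predictable returns.

\appendix
\section*{Appendix}

\section{Business Time and the Value Function}

Write $\delta=\Lambda\ve\le1/4$, $\ell=\lip$, and $g(x)=x-1-u(x)\ge0$. Let $e_0,\dots,e_d$ be the unit vectors, and let $\circ$ denote the componentwise product.

Under $\hat\PP$, returns still follow a L\'evy process. The first-order condition for $\pi_*$ says that the relative prices $P^i=S^i/(S^i_0V)$ are $\hat\PP$-martingales. Thus $P^i=\cE(R^i)$, where $R$ is a L\'evy martingale with bounded jumps that generates the filtration, and $\pi_*\cdot R=0$. Let $c_R$ be its diffusion matrix and $\nu$ its L\'evy measure, and set
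\[
q(\pi,\pi')=\pi^\top c_R\pi'+\int(\pi\cdot z)(\pi'\cdot z)\,\nu(dz),\qquad
\Gamma(\pi)=\frac\gamma2\pi^\top c_R\pi+\int g(1+\pi\cdot z)\,\nu(dz),
\]
with $q(\pi)=q(\pi,\pi)$. It\^o's formula gives $F(\pi)=F(\pi_*)-\Gamma(\pi)$, so that $\stl=\Gamma(\bar\pi)$.

\emph{In Appendices A--C, expectations and certainty equivalents are under $\hat\PP$, and positions and trades are in units of $V$.} This change of units does not affect the cones, the weights, or turnover. Positions follow
\begin{equation}\label{eq:dyn}
Y_t=y+\int_0^tY_{v-}\circ dR_v+N_t .
\end{equation}
Write $w(y)=\sum_iy^i$ and $w_t=w(Y_t)$. The process $G=-w(N)$ is nondecreasing, and controls the variation of $N$. Since $|Y_t|_1\le\Lambda w_t$ and $w_t\le w(y)+\int_0^tY_{v-}\cdot dR_v$, Gronwall's lemma bounds $E[\sup_{t\le T}|Y_t|^2]$ uniformly over admissible strategies. Setting
\[
\sS_Tf(y)=\sup\ce[f(Y_T)],
\]
the equation in Definition \ref{def:opt} becomes $\sS_Tf=e^{-\ell T}f$.

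\begin{lemma}\label{lem:lip}
Let $y,y'\in\cC$ have unit wealth, and set $\lambda=1-\ve|y-y'|_1\ge1-2\delta$. Then $\lambda y'-y\in\cK$. Hence every $f\in\Phi$ satisfies $f(y)\ge\lambda f(y')$, and
\begin{equation}\label{eq:fw}
(1-2\delta)\,w\le f\le w/(1-2\delta)\qquad\text{on }\cC .
\end{equation}
\end{lemma}

\begin{proof}
We have $w(\lambda y'-y)=\lambda-1$ and $\frac\ve2|\lambda y'-y|_1\le\frac\ve2\big(|y'-y|_1+(1-\lambda)\Lambda\big)\le1-\lambda$. For \eqref{eq:fw}, take one of the two portfolios to be $e_0$.
\end{proof}

The next lemma is the change of clock. For $\rho\in(0,1)$, write $R=R'+R''$ on a product space, where $R'$ and $R''$ are independent and have the laws of $(R_{\rho t})_{t\ge0}$ and $(R_{(1-\rho)t})_{t\ge0}$. Let $\cF'$ be the $\sigma$-field generated by the path of $R'$. The notation is chosen so that $R'$ is the real noise and $R''$ the simulated one.

\begin{lemma}\label{lem:clock}
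For every $f\in\Phi$ and every admissible strategy from $y$,
\[
\ce\big[E[f(Y_T)\mid\cF']\big]\le\sS_{\rho T}f(y).
\]
In particular, $\sS_Tf$ is nonincreasing in $T>0$.
\end{lemma}

\begin{proof}
Let $\bar Y$ and $\bar N$ be obtained by integrating $Y$ and $N$ over the path of $R''$. They are adapted to $R'$, and c\`adl\`ag by dominated convergence. As both cones are closed and convex, $\bar Y$ takes values in $\cC$ and $\bar N$ has increments in $\cK$. Given $\cF'$, the integral $\int Y_-\circ dR''$ is a martingale. Thus the stochastic Fubini theorem turns \eqref{eq:dyn} into
\[
\bar Y_t=y+\int_0^t\bar Y_{v-}\circ dR'_v+\bar N_t .
\]
The process $(R'_{t/\rho})_{t\ge0}$ has the law of $R$, and $(\bar Y_{t/\rho})_{t\ge0}$ is admissible for it. Therefore $\ce[f(\bar Y_T)]\le\sS_{\rho T}f(y)$. Both claims now follow from Jensen's inequality, applied first to $f$ and then to $u$.
\end{proof}

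\begin{proposition}\label{prop:exist}
A value function exists, and $\esr$ is the maximal equivalent safe rate. For each value function and each $y\in\cC\setminus\{0\}$ there is an optimal strategy. Along any optimal strategy, $u(e^{\ell t}f(Y_t))$ is a martingale.
\end{proposition}

\begin{proof}
The operators $\sS_T$ form a semigroup. The inequality $\sS_{T+t}f\le\sS_T\sS_tf$ follows by conditioning on the path up to $T$. For the converse, use Lemma \ref{lem:lip} to trade at time $T$ into a multiple of one of finitely many portfolios, at an arbitrarily small cost, and then follow a nearly optimal strategy from that portfolio.

By Lemma \ref{lem:lip}, $\Phi$ is a compact convex set of continuous functions on $\{y\in\cC:w(y)=1\}$. Since $\ce$ is concave and homogeneous, $f\mapsto\sS_Tf/\sS_Tf(e_0)$ maps $\Phi$ to itself. This map is continuous because $\sS_T$ is monotone and homogeneous. By Schauder's theorem, it has a fixed point for $T=2^{-m}$. The sets of fixed points are compact and decrease in $m$, so some $f$ belongs to all of them. Then $\sS_Tf=e^{-\ell T}f$ for some $\ell$ and all dyadic $T$, hence for all $T$ by Lemma \ref{lem:clock}. By \eqref{eq:fw}, $f$ is within constant factors of the liquidation value. Thus $F(\pi_*)-\ell$ is the maximal equivalent safe rate.

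By conditioning, $u(e^{\ell t}f(Y_t))$ is a supermartingale for each admissible strategy, possibly with mean $-\infty$. It is a martingale exactly when the strategy is optimal. Choose $Y^m$ such that
\[
E[u(e^{\ell t}f(Y^m_t))]\ge u(f(y))-1/m
\]
for $t=m$, and hence for all $t\le m$. This property is preserved by forward convex combinations. By Mazur's lemma, we may therefore assume that $Y^m_-$ converges to a predictable process $Y^\circ$ in $L^2(\Omega\times[0,T])$ for every $T$. Along a subsequence, it also converges in $L^2(\Omega)$ for almost every $t$. The stochastic integrals in \eqref{eq:dyn} converge, and so does $N^m_t$ for almost every $t$. The limit has increments in $\cK$, so it has a c\`adl\`ag regularization $N$ that agrees with it at almost every time. Then $Y=y+\int Y^\circ\circ dR+N$ equals $Y^\circ$ almost everywhere, and is admissible. The positive parts of the utilities are uniformly integrable. Fatou's lemma thus gives $E[u(e^{\ell t}f(Y_t))]\ge u(f(y))$ for almost every $t$, and then for every $t$ by right-continuity.
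\end{proof}

\section{Uniform Bounds}

Fix a value function $f$ and an optimal strategy, and set $Z_t=f(Y_t)/f(y)$. From now on, $K$ and the constants in $O(\cdot)$ depend only on $\gamma$, unless stated otherwise, and may change from line to line.

An optimal strategy discards no money, that is, $G=\frac12\sum_i\ve_i\|N^i\|$. Otherwise the difference could be kept in the safe asset, which would raise $f(Y_T)$ because $f$ is superadditive. By (A2), a single trade then costs at most a fraction $3\delta/2$ of wealth. As long as $w$ and $w_-$ are positive, define
\begin{equation}\label{eq:wealth}
M_t=\int_0^t\pi_{v-}\cdot dR_v,\qquad w_t=w(y)\,\cE(M)_t\,e^{-k_t}.
\end{equation}
The logarithmic cost $k$ is nondecreasing, with $\Delta k=O(\delta)$ and $dk=(1+O(\delta))\,dG/w$. Also, $|\Delta M|\le\kappa$ and $d\langle M\rangle_t=q(\pi_t)dt$.

In the rest of this section, $\delta$ and $\kappa$ are smaller than a constant that depends on $\gamma$. Since $|\pi_t\cdot z|\le\kappa$ for almost all $(\omega,t,z)$, Taylor's formula gives
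\begin{equation}\label{eq:gq}
\Gamma(\pi_t)=\tfrac\gamma2(1+O(\kappa))\,q(\pi_t),\qquad \Gamma(\bar\pi)=\tfrac\gamma2(1+O(\kappa))\,q(\bar\pi).
\end{equation}

\subsection{Estimates on a Window}

Fix $s$ and $T$ such that $\delta\le s\le1/K$ and $\ell T\le s$, and put $\eta_s=\sqrt s+\kappa+\delta/s$.

\begin{lemma}\label{lem:mom}
Wealth stays positive on $[0,T]$, and $A=k+\langle M\rangle$ satisfies $E[A_T-A_{\tau-}\mid\cF_\tau]\le Ks$ for all stopping times $\tau\le T$. Consequently, $E[A_T^m]\le m!(Ks)^m$ for all integers $m\ge1$.
\end{lemma}

\begin{proof}
Suppose that wealth is positive up to $\tau$. Let $\tau'$ be the first time after $\tau$ at which $w/w_\tau$ leaves $(1/2,2)$, capped at $T$. On $[\tau,\tau']$ this ratio stays in $[1/8,3]$. Optional stopping in Proposition \ref{prop:exist} gives $E[u(e^{\ell(\tau'-\tau)}Z_{\tau'}/Z_\tau)\mid\cF_\tau]=0$. By \eqref{eq:fw}, it follows that
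\[
-E[u(w_{\tau'}/w_\tau)\mid\cF_\tau]\le Ks .
\]
By It\^o's formula and \eqref{eq:gq}, the left-hand side is at least $E[A_{\tau'}-A_\tau\mid\cF_\tau]/K$. It is also at least $E[g(w_{\tau'}/w_\tau)\mid\cF_\tau]$, because $w$ is a supermartingale. Hence the conditional probability of $\{\tau'<T\}$ is at most $Ks\le1/2$.

Now repeat the argument from $\tau'$. The number of steps needed to reach $T$ has a geometric tail, and each step adds at most $Ks$ to the conditional mean of $A$. As $\Delta A=O(\delta)$, the first two claims follow. The last one is the energy inequality for increasing processes \citep[Chapter VI]{dellacherie.meyer.82}.
\end{proof}

The following bounded transform converts gains in utility into variances. Define
\[
\chi(x)=x-1\quad\text{for }x\le1,\qquad \chi(x)=(1-x^{-\gamma})/\gamma\quad\text{for }x\ge1 .
\]
Since $0<\chi'\le1$ and $\gamma\chi'\le-u''$, all $x,m>0$ satisfy
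\[
u(m)+u'(m)(x-m)-u(x)=-\int_m^x(x-v)u''(v)dv\ge\gamma\int_m^x(\chi(x)-\chi(v))\chi'(v)dv=\frac\gamma2(\chi(x)-\chi(m))^2 .
\]
Let $\xi>0$ and $u(\xi)$ be integrable, and let $\mathcal G$ be a $\sigma$-field. Taking $x=\xi$ and $m=E[\xi\mid\mathcal G]$ gives
\begin{equation}\label{eq:jensen}
E\big[u(E[\xi\mid\mathcal G])\big]-E[u(\xi)]\ge\frac\gamma2E\big[\var(\chi(\xi)\mid\mathcal G)\big].
\end{equation}

\begin{lemma}\label{lem:exp}
For $\vartheta\in[0,3]$,
\begin{align}
-\log\ce\big[\cE(M)_Te^{-\vartheta k_T}\big]&=\vartheta E[k_T]+\tfrac\gamma2E[M_T^2]+O(s\eta_s),\label{eq:ce}\\
\ell T&=E[k_T]+\tfrac\gamma2E[M_T^2]+O(s\eta_s),\label{eq:budget}\\
\|\chi(Z_T)-M_T\|_{L^2}&\le K\sqrt s\,\eta_s .\label{eq:chi}
\end{align}
\end{lemma}

\begin{proof}
Set $B=\vartheta k_T+\int_0^T\Gamma(\pi_t)dt\le KA_T$. By \eqref{eq:gq}, for \eqref{eq:ce} it suffices to show that its left-hand side is $E[B]+O(s^{3/2})$. For $\gamma=1$ it equals $E[B]$. For $\gamma\ne1$, the process
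\[
L_t=\cE(M)_t^{1-\gamma}\exp\Big((1-\gamma)\int_0^t\Gamma(\pi_v)dv\Big)
\]
is a square-integrable martingale with $d\langle L\rangle\le KL_-^2\,d\langle M\rangle$. Bound $L_-^2$ by its running maximum and integrate by parts. Lemma \ref{lem:mom} and Doob's inequality then give
\[
E[L_T^2]-1\le Ks\,E\Big[\sup_{t\le T}L_t^2\Big]\le4Ks\,E[L_T^2],
\]
whence $\|L_T-1\|_{L^2}\le K\sqrt s$. By the Cauchy--Schwarz inequality and the moment bounds of Lemma \ref{lem:mom},
\[
E\big[L_Te^{-(1-\gamma)B}\big]=1-(1-\gamma)E[B]+O(s^{3/2}).
\]
Taking logarithms proves \eqref{eq:ce}. For \eqref{eq:budget}, set $\vartheta=1$, and use \eqref{eq:fw} and $\ce[Z_T]=e^{-\ell T}$.

Next, \eqref{eq:fw} and \eqref{eq:wealth} give $|\log Z_T-M_T|\le k_T+[M]_T+K\delta$. The function $x\mapsto\chi(e^x)$ is $1$-Lipschitz, and differs from $x$ by at most $Kx^2$. Hence
\[
|\chi(Z_T)-M_T|\le k_T+[M]_T+K\delta+KM_T^2 .
\]
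We have $E[[M]_T^2]\le2E[\langle M\rangle_T^2]+2\kappa^2E[\langle M\rangle_T]\le K(s^2+\kappa^2s)$. The Burkholder--Davis--Gundy inequality gives the same bound for $E[M_T^4]$, and \eqref{eq:chi} follows.
\end{proof}

The next lemma is the rigorous form of the inequality $D\le C$.

\begin{lemma}\label{lem:key}
We have
\[
\ell T\le2E[k_T]+\frac\gamma2\int_0^Tq(E[\pi_t])dt+Ks\eta_s .
\]
\end{lemma}

\begin{proof}
Optimality means that $E[u(Z_T)]=u(e^{-\ell T})$. Lemma \ref{lem:clock} and \eqref{eq:jensen} therefore give
\begin{equation}\label{eq:exact}
\frac\gamma2E\big[\var(\chi(Z_T)\mid\cF')\big]\le u(e^{-\rho\ell T})-u(e^{-\ell T}).
\end{equation}
By \citet{ito.56}, every square-integrable functional $\xi$ of $R$ is an orthogonal sum $\sum_{m\ge0}\xi_m$. Here $\xi_m$ is an $m$-fold integral of a deterministic kernel with respect to the Gaussian noise and the compensated jump measure of $R$. Each of these is the sum of the corresponding measures of $R'$ and $R''$. Thus $E[\xi_m\mid\cF']$ is the $m$-fold integral of the same kernel for $R'$, and has squared norm $\rho^m\|\xi_m\|^2$. It follows that
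\[
E[\var(\xi\mid\cF')]=\sum_{m\ge1}(1-\rho^m)\|\xi_m\|^2 .
\]
Define $\mathcal D(\xi)=\|\xi_1\|^2+2\sum_{m\ge2}\|\xi_m\|^2=2\var(\xi)-\|\xi_1\|^2$. Dividing \eqref{eq:exact} by $1-\rho$ and letting $\rho\uparrow1$ yields
\[
\frac\gamma2\mathcal D(\chi(Z_T))\le\ell Te^{(\gamma-1)\ell T}\le\ell T+Ks^2 .
\]
Now $\mathcal D^{1/2}$ is a seminorm, bounded by $\sqrt2$ times the $L^2$ norm. By \eqref{eq:chi}, we can replace $\chi(Z_T)$ with $M_T$ at the price of an error $Ks\eta_s$. The first-order component of $M_T$ is $\int_0^TE[\pi_t]\cdot dR_t$, by the It\^o isometry. Therefore
\[
\gamma E[M_T^2]-\frac\gamma2\int_0^Tq(E[\pi_t])dt\le\ell T+Ks\eta_s .
\]
It remains to substitute $\gamma E[M_T^2]=2\ell T-2E[k_T]+O(s\eta_s)$ from \eqref{eq:budget}.
\end{proof}

The expected weights in Lemma \ref{lem:key} depend on the initial portfolio. This dependence is weak.

\begin{lemma}\label{lem:forget}
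Let $Y$ and $\tilde Y$ be optimal for $f$ from any two initial portfolios, both with jump bound $\kappa$. Then
\[
E\int_0^Tq(\pi_t-\tilde\pi_t)dt=E[(M_T-\tilde M_T)^2]\le Ks\eta_s .
\]
\end{lemma}

\begin{proof}
Scale the strategies so that $f(y)=f(\tilde y)=1$. Their average is admissible, and its initial value is at most $1+K\delta$ by \eqref{eq:fw}. As $f$ is concave,
\[
E\big[u\big((Z_T+\tilde Z_T)/2\big)\big]\le u\big((1+K\delta)e^{-\ell T}\big)\le u(e^{-\ell T})+K\delta .
\]
Apply \eqref{eq:jensen} with $\mathcal G=\cF_T$, and with $\xi$ equal to $Z_T$ or $\tilde Z_T$ according to an independent fair coin. This gives $E[(\chi(Z_T)-\chi(\tilde Z_T))^2]\le K\delta\le Ks\eta_s$. Now use \eqref{eq:chi}.
\end{proof}

\subsection{Long-Run Averages}

For each $t$ and almost every history up to $t$, the continuation of an optimal strategy is optimal from $Y_t$, by the martingale property. Hence wealth is always positive, and the above estimates hold on every window $[t,t+T]$, conditionally on $\cF_t$.

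Write $\av[\xi_t]=\lim\frac1H\int_0^HE[\xi_t]dt$ along the sequence that defines $\bar\pi$ and turnover, passing to a subsequence where needed. Such sequences exist, because weights are bounded and $E[k_H]$ grows at most linearly. Note that $\av[k_{t+T}-k_t]=(1+O(\delta))\,CT$.

\begin{proof}[Proof of Theorem \ref{th:main} i)]
Take $s=\delta^{2/3}$, so that $\eta_s\le2\eta$. If $\ell=0$, Lemma \ref{lem:mom} applies to every $T$. Then $C=0$ and $q(\bar\pi)=0$, and the claim holds. Otherwise take $T=s/\ell$. Averaging \eqref{eq:budget} over windows gives
\begin{equation}\label{eq:avg}
\ell=C+\tfrac\gamma2\av[q(\pi_t)]+O(\eta\ell).
\end{equation}
Since $\av[q(\pi_t)]\ge q(\bar\pi)$, the lower bound follows from \eqref{eq:gq}.

For the upper bound, put $a_t(v)=E[\pi_{t+v}\mid\cF_t]$. Apply Lemma \ref{lem:forget} to the continuations after two histories $\omega$ and $\omega'$, of lengths $t$ and $t'$. By Jensen's inequality,
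\[
\int_0^Tq\big(a_t(v)(\omega)-a_{t'}(v)(\omega')\big)dv\le Ks\eta .
\]
Average over $\omega'$ and $t'$. Because $\av[a_{t'}(v)]=\bar\pi$ for every $v$, convexity gives $\int_0^Tq(a_t(v)-\bar\pi)dv\le Ks\eta$ almost surely. For the same reason, the cross term vanishes in
\[
\av\Big[\int_0^Tq(a_t(v))dv\Big]=Tq(\bar\pi)+\av\Big[\int_0^Tq(a_t(v)-\bar\pi)dv\Big]\le Tq(\bar\pi)+Ks\eta .
\]
Averaging Lemma \ref{lem:key} over windows now yields $\ell\le2C+\frac\gamma2q(\bar\pi)+K\eta\ell$. By \eqref{eq:gq}, this is the upper bound.
\end{proof}

\section{Small Spreads and Sharpness}

We need two more estimates, both under the hypotheses of Theorem \ref{th:main} $i)$. The first is an envelope inequality.

\begin{lemma}\label{lem:env}
If all spreads are multiplied by $\vartheta\in[1/2,2]$, the new liquidity premium is at most
\[
\ell+(\vartheta-1)C+K\eta\ell .
\]
\end{lemma}

\begin{proof}
Define $\lambda$ by $\lambda_{0-}=1$ and $d\lambda=\lambda_-(1-\vartheta-2\delta)\,dG/w$. The positions $\lambda Y$ correspond to the trades $d\tilde N=\lambda_-dN+Yd\lambda$, and
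\[
w(d\tilde N)+\sum_{i\ge1}\frac{\vartheta\ve_i}2|d\tilde N^i|\le\lambda_-\Big(-2\delta+\frac{\vartheta\delta}2|1-\vartheta-2\delta|\Big)dG\le0 .
\]
Hence $\lambda Y$ is admissible for the new spreads. Its wealth grows by at least the factor $\cE(M)e^{-(\vartheta+K\delta)k}$. Let $\tilde\ell$ be the new premium. By \eqref{eq:fw}, applied in the new market, and by \eqref{eq:ce} and \eqref{eq:budget},
\[
\tilde\ell T\le\ell T+(\vartheta-1)E[k_T]+Ks\eta_s .
\]
Take $s=\delta^{2/3}$ and $T=s/\ell$, and average over windows. If $\ell=0$, let $T\to\infty$ instead.
\end{proof}

The second estimate controls the average portfolio.

\begin{lemma}\label{lem:static}
Let $\sigma^2=\max_iq(e_i)$. If $\ell T\le1$ and $\sigma^2T\le1$, then
\[
q(\bar\pi,e_i)\ge-K\big(\ell+\delta/T+\sigma^2\sqrt{\ell T}\big)\qquad\text{for }i=0,\dots,d .
\]
\end{lemma}

\begin{proof}
Let $f(y)=1$, and add to the optimal strategy a buy-and-hold position of initial size $b>0$ in asset $i$. The sum is admissible. By superadditivity and \eqref{eq:fw}, its final value is at least $Z_T+b(1-2\delta)P^i_T$. Its initial value is at most $1+b(1+K\delta)$, since $y+be_i$ can be reached by a trade from this multiple of $y$. Hence
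\[
E\big[u\big(Z_T+b(1-2\delta)P^i_T\big)\big]\le u\big(e^{-\ell T}(1+b(1+K\delta))\big),
\]
with equality at $b=0$. Differentiating at zero, by monotone convergence, gives $E[Z_T^{-\gamma}P^i_T]\le1+K(\delta+\ell T)$. As $Z_T^{-\gamma}\ge1-\gamma\log Z_T\ge1-\gamma M_T-K\delta$, we obtain
\[
-K(\delta+\ell T)\le E[P^i_TM_T]=E\int_0^TP^i_t\,q(\pi_t,e_i)dt .
\]
Finally, $E[(P^i_t-1)^2]\le2\sigma^2T$ and $|q(\pi_t,e_i)|\le\sigma q(\pi_t)^{1/2}$. Replace $P^i_t$ by one, and average over windows. By the Cauchy--Schwarz inequality and \eqref{eq:avg}, the resulting error is at most $K\sigma^2T\sqrt{\ell T}$.
\end{proof}

\subsection{Small Spreads}

\begin{proof}[Proof of Theorem \ref{th:main} iii)]
In this proof, constants may depend on the market. Since the covariance matrix is nonsingular, $q(\pi)=q(\pi-\pi_*)$ is comparable to $|\pi-\pi_*|^2$.

\emph{Step 1: $\ell\to0$ and $\kappa\to0$.} Rebalancing to $\pi_*$ at intervals of length $h$ loses $o(h)+O(\delta)$ per interval. Hence $\ell\to0$.

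The process $Z$ is a supermartingale, because $f$ is concave and $E[Y_{t+h}\mid\cF_t]-Y_t\in\cK$. On the other hand, $u(e^{\ell t}Z_t)$ is a martingale. By It\^o's formula, $\sum_{v\le t}g(Z_v/Z_{v-})-\ell t$ is then a local supermartingale while wealth is positive. Moreover, $Z_t/Z_{t-}=(1+\pi_{t-}\cdot\Delta R_t)(1+O(\delta))$. Thus, for each $a>0$ there is a constant $K_a$ such that, for small $\ve$,
\[
\nu\{z:|\pi_t\cdot z|>a\}\le K_a\ell\qquad\text{for almost all }(\omega,t).
\]
Consider the compact set of weights in $\cC$ for which $|\pi\cdot z|\ge2a$ at some point of the support of $\nu$. On this set, $\pi\mapsto\nu\{z:|\pi\cdot z|>a\}$ is positive and lower semicontinuous, hence bounded away from zero. For small $\ve$, the optimal weights therefore avoid this set at almost all times, and we can take $\kappa=2a$. It follows that $\eta\to0$.

\emph{Step 2: turnover does not vanish.} Fix $h>0$, and choose $t$ uniformly in $[0,H]$, with $H$ large depending on $\ve$. By \eqref{eq:avg}, the increments of $k$ and $\langle M\rangle$ on $[t,t+h]$ tend to zero in mean, and so does $q(\pi_{t+v})$ for each $v\in[0,h]$. Thus $w_{t+v}/w_t\to1$ uniformly in $v$, and $Y_{t+v}/w_t\to\pi_*$ for each $v$, both in probability. By \eqref{eq:dyn},
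\[
(N^i_{t+h}-N^i_t)/w_t+\pi^i_*(R^i_{t+h}-R^i_t)\to0\qquad\text{in probability}.
\]
Fatou's lemma gives $\liminf\wet_i\ge\pi_*^iE|R^i_h|/h>0$. By \eqref{eq:avg}, $\ell/\ve$ is bounded away from zero. If some price has infinite variation, then so does some $R^i$ with $i\ge1$. In this case $E|R^i_h|/h\to\infty$ as $h\downarrow0$, and so $\ell/\ve\to\infty$.

\emph{Step 3: the static loss.} Lemma \ref{lem:static} with $T=\ve^{1/4}$ gives $q(\bar\pi,e_i)\ge-o(\sqrt\ell)$ for all $i$. As $\sum_i\pi_*^iq(\bar\pi,e_i)=0$ and all $\pi^i_*$ are positive, $q(\bar\pi,e_i)=o(\sqrt\ell)$. Hence
\[
q(\bar\pi)=q(\bar\pi,\bar\pi-\pi_*)\le o(\sqrt\ell)\,q(\bar\pi)^{1/2},
\]
and $\stl=o(\ell)$. The two bounds now follow from part $i)$.

\emph{Step 4: the physical probability.} For $\gamma=1$ there is nothing to prove. Suppose that $\ell/\ve\to\infty$, and take $s=\sqrt{\delta\ell}$ and $T=s/\ell$. Then $\eta_s\to0$ and $T\to0$. By Lemma \ref{lem:forget} and \eqref{eq:budget}, the conditional expected costs on any two windows differ by $o(s)$. Therefore
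\[
E[k_{t+T}-k_t\mid\cF_t]=CT+o(s),
\]
uniformly in $t$ and in the history. The conditional density of $\PP$ with respect to $\hat\PP$ over a window tends to one in $L^2$. The conditional $L^2$ norm of $k_{t+T}-k_t$ is $O(s)$, by Lemma \ref{lem:mom}. So the last display also holds under $\PP$, and the physical rate of costs is $C+o(\ell)$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem \ref{th:main} ii)]
\emph{The markets.} Let $\xi=(\xi^1,\dots,\xi^n)$ consist of independent symmetric random walks, with steps $\pm1$ at rate $1/n$ each. Index the assets by $a\in\{-1,1\}^n$, and set $R^a=j\,a\cdot\xi$ for a small $j>0$. The uniform weights $\pi_*$ satisfy $\pi_*\cdot R=0$.

To obtain a market as in Section 2, label any one of the assets $0$. Set $S^a=e^{rt}P^a/P^0$ and $V=e^{rt}/P^0$, and let $\PP$ have density proportional to $V_T^{\gamma-1}$ with respect to $\hat\PP$. Then $F=F(\pi_*)-\Gamma$, so $\pi_*$ is a Merton portfolio and $\hat\PP$ is the myopic probability. Take $\Lambda=1$ and a common spread $\ve$. Write $\ell(\ve)$ for the premium, which is nondecreasing in $\ve$.

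For weights $\pi$, define the factor exposure $x=\sum_a\pi^aa$ and the matrix $Q=\sum_a\pi^aaa^\top$, which has unit diagonal. Then $q(\pi)=j^2|x|^2/n$, and we can take $\kappa=j$. A jump of $\xi$ changes the exposure by
\begin{equation}\label{eq:dx}
\Delta x=\frac{j\,(Q-xx^\top)\Delta\xi}{1+j\,x\cdot\Delta\xi}.
\end{equation}
Let $n$ be a perfect square. We claim that, for $j$ small depending on $n$,
\begin{equation}\label{eq:two}
\ell(j^3)\le Kj^4/\sqrt n,\qquad \ell(j^3/n)\ge j^4/(Kn),
\end{equation}
with $K$ independent of $n$.

\emph{The upper estimate.} Start from $\pi_*$, and trade at the multiples of $\sqrt n$. At each such date before $n$, write $x=|x|_\infty\sum_a\beta_aa$ for a probability vector $\beta$, and move the weight $|x|_\infty\beta_a/2$ from $a$ to $-a$. This resets $x$ to zero, and changes the weights by at most $|x|_\infty$ in the norm $|\cdot|_1$. At time $n$, return to $\pi_*$ and start again. Skip the intermediate trades once $\xi$ has jumped more than $j^{-1/2}$ times in the cycle. For small $j$, this keeps all weights positive.

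Let $J$ be the number of jumps in a cycle, and let $j\downarrow0$ with $n$ fixed. On $\{J\le j^{-1/2}\}$, the weights stay within $O(jJ)$ of $\pi_*$. By \eqref{eq:dx}, $x$ then equals $j$ times the increment of $\xi$ since the last date, up to $O(j^2J^2)$. The constants in these two remainders may depend on $n$. The event $\{J>j^{-1/2}\}$ is negligible to every order in $j$, because $J$ is Poisson and $|\log w_n|\le2jJ+1$. By dominated convergence,
\[
E[g(w_n)]\le\frac\gamma2\cdot n\cdot\frac{j^2}n\cdot j^2\sqrt n+o(j^4).
\]
Between two dates, the expected number of pairs of jumps in the same coordinate is $1/2$. Hence the increment of $\xi$ has expected maximum norm at most $3/2$, and the intermediate trades change the weights by at most $\frac32j\sqrt n+o(j)$ in total, in mean. The final trade undoes these changes and the effect of prices. The latter has mean at most $j\max_aE|a\cdot\xi_n|+o(j)\le j\sqrt n+o(j)$. By Lemma \ref{lem:lip}, $1-E[w_n]\le K\ve j\sqrt n$. For $\ve=j^3$, each cycle therefore loses at most $Kj^4\sqrt n$. Cycles are independent and have length $n$, which proves the first estimate in \eqref{eq:two}.

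\emph{The lower estimate.} Consider an optimal strategy on a window $[0,1]$. Let $\tau$ be the first jump time of $\xi$, and put $p=\xi_{\tau\wedge1}$. Then $E[p]=0$ and $|p|_1\le1$. By \eqref{eq:dx}, $x_1-x_0$ is the sum of three terms. The first is the martingale $j\int_0^1(Q-xx^\top)_-d\xi$. The second is a remainder, whose maximum norm has mean at most $Kj^2$. The third is the effect of trades, whose maximum norm is at most $K\sum_{i\ge1}\int_0^1d\|N^i\|/w$. The inner product of the martingale with $p$ has mean
\[
jE\int_0^{\tau\wedge1}\big(1-|x_t|^2/n\big)dt\ge\frac j2-jE\int_0^1|x_t|^2dt .
\]
Set $b=\av[|x_t|^2]$. Taking the inner product with $p$ and averaging over windows gives
\[
j/2-jb-Kj^2\le\sqrt b+K\sum_i\wet_i .
\]
For small $j$, either $b\ge j^2/25$ or $\sum_i\wet_i\ge j/K$. With $\ve=j^3/n$, \eqref{eq:avg} yields the second estimate in \eqref{eq:two} in both cases.

\emph{The constant $1$.} Fix $\alpha\in(0,1/2)$, and choose $\vartheta\in(1/2,1)$ so close to one that
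\[
1-(1-\vartheta)(\tfrac12+\alpha)<\vartheta^{(1+\alpha)/2}.
\]
Select an optimal strategy for each $\ve\in[j^3/n,j^3]$, and suppose that $C\ge(\frac12+\alpha)\ell$ for all of them. For small $j$, Lemma \ref{lem:env} then gives $\ell(\vartheta\ve)\le\vartheta^{(1+\alpha)/2}\ell(\ve)$ on this range. By iteration,
\[
\ell(j^3/n)\le2n^{-(1+\alpha)/2}\ell(j^3).
\]
For large $n$, this contradicts \eqref{eq:two}. Fix such an $n$. For every small $j$, some $\ve$ in the range therefore has $C<(\frac12+\alpha)\ell$.

For this spread, apply Lemma \ref{lem:static} with $\sigma=j$ and $T=1/j$. Writing $\bar x$ for the exposure of $\bar\pi$, we get $(j^2/n)\,\bar x\cdot a\ge-Kj^{7/2}$ for every $a$. Thus $|\bar x|_1\le Knj^{3/2}$ and $q(\bar\pi)\le Knj^5$, which is $o(\ell)$ by \eqref{eq:two}. Now let $\alpha\downarrow0$, choosing first $n$ and then $j$. Along the resulting sequence, $\eta\to0$, $\stl/\ell\to0$, and $\liminf\ell/C\ge2$. Part $i)$ shows that $\ell/C\to2$.

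\emph{The constant $1/2$.} Take $n=1$, fix $j$, and let $\ve\downarrow0$. Part $iii)$ and its proof apply, so $\ell>0$, $\eta\to0$, and $\stl=o(\ell)$. Rebalancing after every jump shows that $\ell(\ve)=O(\ve)$. If $C\le(1-\alpha)\ell$ for all small $\ve$, Lemma \ref{lem:env} would give $\ell(2\ve)\le(2-\alpha/2)\ell(\ve)$ for all small $\ve$. Then $\ell(\ve)/\ve$ would be unbounded. Hence $\ell/C\to1$ along a sequence.
\end{proof}

\section{Martingale Targets}

\begin{proof}[Proof of Theorem \ref{th:mart}]
Write $h(v)=\frac12\sum_i\ve_i|v^i|$ and $\langle v,v'\rangle=\gamma E[v^\top\Sigma v']$, with norm $\|\cdot\|$. Extend $\theta$ and $\varphi$ as constants after $T$, and set $x_t=\theta_t-\varphi_t$. Define the expected displacement over the next $m$ dates by
\[
x_t^m=\frac1m\sum_{l=0}^{m-1}E[x_{t+l}\mid\cF_t].
\]
Let $v$ be square-integrable and $\cF_t$-measurable, with $t<T$. Buying a small multiple of $v$ at $t$ and selling it at $(t+m)\wedge T$ cannot lower the loss. Since $h$ is subadditive,
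\begin{equation}\label{eq:foc}
\langle x^m_t,v\rangle\le\frac2mE[h(v)].
\end{equation}
Because $\theta$ is a martingale and $\theta_T=\varphi_T$, the displacement equals the expected future trades: $x_t=\sum_{l\ge1}E[\Delta\varphi_{t+l}\mid\cF_t]$. Consequently,
\[
x^m_t-x^{m+1}_t=\sum_{l=1}^m\frac{l}{m(m+1)}E[\Delta\varphi_{t+l}\mid\cF_t],\qquad
x^T_t=\sum_{l=1}^T\frac lTE[\Delta\varphi_{t+l}\mid\cF_t].
\]
The coefficients sum to $1/2$ and $(T+1)/2$, respectively. By Jensen's inequality,
\[
\sum_{t<T}E[h(x^m_t-x^{m+1}_t)]\le\frac12\mathrm{Cost},\qquad\sum_{t<T}E[h(x^T_t)]\le\frac{T+1}2\mathrm{Cost}.
\]
As $x^1=x$, telescoping and \eqref{eq:foc} give
\begin{align*}
\sum_{t<T}\|x_t\|^2&=\sum_{t<T}\Big(\|x^T_t\|^2+\sum_{m=1}^{T-1}\langle x^m_t+x^{m+1}_t,\,x^m_t-x^{m+1}_t\rangle\Big)\\
&\le\Big(1+\frac1T+\sum_{m=1}^{T-1}\Big(\frac1m+\frac1{m+1}\Big)\Big)\mathrm{Cost}=2\sum_{m=1}^T\frac1m\,\mathrm{Cost}.
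\end{align*}
This is the upper bound. The lower bound is immediate.

For sharpness, let $d=1$, $\ve_1=\ve$, and $\varphi_{-1}=0$. Fix $\alpha\in(0,1)$, and put $b=(1-\alpha)\ve/(\gamma\Sigma T)$. Let $U$ be uniform on $\{1,\dots,T\}$, and let $I$ be an independent indicator with mean $\alpha$. In its own filtration, the process
\[
\theta_t=\frac{bT}{T-t}1_{\{U>t\}}\quad\text{for }t<T,\qquad\theta_T=\theta_{T-1}I/\alpha,
\]
is a martingale. We show that it is optimal not to trade before $T$. Set $p_T=\ve/2$ if $\theta_T>0$, and $p_T=-\ve/2$ otherwise. For $t<T$, set
\[
p_t=E[p_T\mid\cF_t]+\gamma\Sigma(T-t)\theta_t=E[p_T\mid\cF_t]+(1-\alpha)\ve1_{\{U>t\}} .
\]
Then $|p_t|\le\ve/2$ and $p_t-E[p_{t+1}\mid\cF_t]=\gamma\Sigma\theta_t$. Summation by parts shows that every strategy has
\[
\mathrm{Cost}\ge\sum_{t=0}^TE[p_t\Delta\varphi_t]=\frac{b\ve}2+\gamma\Sigma\sum_{t<T}E[\theta_t\varphi_t].
\]
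Its loss is therefore at least $\frac{b\ve}2+\frac{\gamma\Sigma}2\sum_{t<T}E[\theta_t^2+\varphi_t^2]$, with equality if $\varphi_t=0$ for all $t<T$. So this strategy is the minimizer. Its cost is $b\ve/2$. Since $E[\theta_t^2]=b^2T/(T-t)$, its loss is
\[
\Big(1+(1-\alpha)\sum_{m=1}^T\frac1m\Big)\frac{b\ve}2 .
\]
Letting $\alpha\downarrow0$ completes the proof.
\end{proof}

\end{document}
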